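# On the Limits of Held-Karp Stability in Traveling Salesman Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

For traveling salesman games satisfying the triangle inequality, Toriello and Uhan (2013) gave a stable cost allocation that recovers the Held-Karp bound. They proposed improving it by optimizing over all allocations that are stable for the Held-Karp relaxation, and left open the complexity of the associated separation problem, the prize-collecting fractional TSP. With $n$ players, an averaging argument limits this improvement to a factor of $n/(n-1)$. We prove that it is NP-hard to distinguish games in which the whole factor is attained from games in which no stable allocation improves on theirs at all, even when costs are symmetric and an optimal tour is given.

We then show that relaxing the TSP can make stability harder. On undirected graphs of bounded cutwidth, the stable allocations of the game itself have an extended formulation of linear size. Yet for some fixed cutwidth, the prize-collecting fractional TSP is NP-hard, and the allocations stable for the relaxation can require extended formulations of size $2^{\Omega(n^{1/4})}$.

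## 1 Introduction

In a *traveling salesman game*, a set of players $N=\{1,\dots,n\}$ must divide the cost of a tour that leaves a depot, visits all of them and returns. A coalition $S\subseteq N$ could instead pay for its own optimal tour, at cost $v(S)$. For a cost allocation $\chi\in\mathbb R^N$, write $\chi(S)=\sum_{i\in S}\chi_i$. The allocation lies in the *$\alpha$-core* if

$$\chi(N)\ge v(N)/\alpha, \tag{1a}$$

$$\chi(S)\le v(S)\qquad\text{for all }\emptyset\ne S\subsetneq N. \tag{1b}$$

An allocation satisfying (1b) is *stable*, and $\alpha$ is its *budget balance guarantee*.

Let $v_{\rm LP}(S)\le v(S)$ be the Held-Karp bound for the traveling salesman problem (TSP) of coalition $S$. We call $\chi$ *LP-stable* if it satisfies (1b) with $v_{\rm LP}$ in place of $v$. Faigle et al. (1998), for symmetric costs, and Toriello and Uhan (2013), for asymmetric costs, used linear programming (LP) duality to compute an LP-stable allocation with $\chi(N)=v_{\rm LP}(N)$. We call it the *dual allocation*.

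Toriello and Uhan also exhibited a three-player game in which another LP-stable allocation recovers more. This led them to propose solving

$$\max\{\chi(N):\ \chi\text{ is LP-stable},\ \chi(N)\le v(N)\}, \tag{2}$$

which is their program (16) with the objective rescaled. Its separation problem is the *prize-collecting fractional TSP*,

$$\min_{S\subsetneq N}\{v_{\rm LP}(S)-\chi(S)\}. \tag{3}$$

They hoped that (3) would be easier than the same problem for $v$, and posed its complexity as an open question. To our knowledge it has remained open.

Several related results are known. Testing core membership is coNP-complete for general linear production games (Fang et al. 2002), and deciding whether a traveling salesman game has a nonempty core is NP-hard (Okamoto 2004). For minimum spanning tree games, core membership is coNP-complete (Faigle et al. 1997) but tractable at bounded treewidth (Dvořák et al. 2026). Closest to our work, Zou et al. (2023) studied the largest total that a stable allocation can charge. They showed that in a monotone game it exceeds the cost of the grand coalition by a factor of at most $n/(n-1)$, and that computing it is NP-hard for minimum spanning tree games. None of these hardness results covers the game $(N,v_{\rm LP})$.

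In this note, we determine what (2) can achieve and settle the complexity of (3). The bound of Zou et al. implies that the dual allocation approximates (2) within a factor of $n/(n-1)$. We show that this factor is exactly optimal for polynomial-time algorithms, unless P = NP. In fact, it is NP-hard to tell whether (2) gains the whole factor or whether no stable allocation, LP-stable or not, gains anything (Theorem 7). The reduction supplies an optimal tour, so the difficulty does not come from the coefficient $v(N)$ in (2).

We also show that the relaxed problems can be harder than the problems they relax. Suppose that costs are distances in an undirected graph of bounded cutwidth, and hence bounded treewidth. Standard dynamic programming then describes all stable allocations by an LP of linear size. In contrast, for some fixed cutwidth and edge lengths in $\{2,\dots,6\}$, both (2) and (3) are NP-hard (Theorem 11). On such graphs the LP-stable allocations also have no extended formulation of polynomial size, regardless of whether P = NP (Theorem 12).

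All our constructions have symmetric costs, so the lower bounds apply to the symmetric and asymmetric problems alike. They rest on one reduction, which turns a system of linear equations into a game. The grand coalition may use any fractional solution of the system, whereas a coalition that breaks away at no loss must make designated variables integral.

## 2 Formulations and an upper bound

Vertex $0$ is the depot. Costs $c_{ij}\ge0$ on $N\cup\{0\}$ satisfy the triangle inequality, distinct players may be at distance zero, and $v(\emptyset)=v_{\rm LP}(\emptyset)=0$. By Lemma 1 of Toriello and Uhan (2013), $v_{\rm LP}(S)$ is the optimal value of the following LP on the complete digraph with vertex set $S\cup\{0\}$:

$$
\begin{aligned}
\min_{x\ge0}\quad&\textstyle\sum_a c_ax_a\\
\text{s.t.}\quad&x(\delta^+(i))=x(\delta^-(i))=1&&\text{for all }i\in S,\\
&x(\delta^+(U))\ge1&&\text{for all }\emptyset\ne U\subseteq S.
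\end{aligned}\tag{4}
$$

An integral solution of (4) is a union of cycles through the depot, which can be shortcut to a tour. The function $v$ is monotone, and so is $v_{\rm LP}$ (Williamson 1990): if $S\subseteq S'$, then $v_{\rm LP}(S)\le v_{\rm LP}(S')$.

**Lemma 1.** *Replace each player by one or more copies at the same location. Every new coalition has the same values of $v$ and $v_{\rm LP}$ as the set of original players represented in it.*

*Proof.* By monotonicity, the new values are no smaller. Conversely, take a tour or a solution of (4), and replace each player by a zero-cost path through its copies in the coalition, carrying one unit. A set that separates two copies of a player is crossed by this path, so it satisfies its cut constraint by flow conservation. The other cuts keep their values. □

The next lemma is Proposition 2 of Zou et al. (2023), applied to $v_{\rm LP}$.

**Lemma 2.** *If $n\ge2$, every LP-stable $\chi$ satisfies $\chi(N)\le\frac n{n-1}v_{\rm LP}(N)$.*

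*Proof.* We have $(n-1)\chi(N)=\sum_i\chi(N\setminus\{i\})\le\sum_i v_{\rm LP}(N\setminus\{i\})\le n\,v_{\rm LP}(N)$. □

By Lemma 1, we can make $n$ arbitrarily large without changing $v(N)/v_{\rm LP}(N)$. The worst-case budget balance guarantee of (2) therefore equals the worst-case Held-Karp integrality gap, which is at least 2 for asymmetric costs (Charikar et al. 2006).

Our costs will be distances in a connected undirected graph $H=(N\cup\{0\},E)$ with edge lengths $d$. A vector $x\in\mathbb R^E_{\ge0}$ *covers* $S$ if $x(\delta(U))\ge2$ for every $U\subseteq N$ that meets $S$. Routing an optimal solution of (4) along shortest paths gives a vector that covers $S$ and has length $dx=v_{\rm LP}(S)$. In the same way, an optimal tour gives an integral covering vector of length $v(S)$.

## 3 From linear systems to games

A *system* is a list of equations in variables $z_0,z_1,\dots$, each of which occurs in the list. Every equation has the form

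$$\lambda_1+\dots+\lambda_t=1,\qquad 1\le t\le4,$$

where each $\lambda_k$ is a *literal* $z_j$ or $1-z_j$, and literals may repeat. Every equation has a type, A or B. A *solution* is a vector with entries in $[0,1]$ that satisfies all the equations.

For $\varepsilon\ge0$, an *$\varepsilon$-witness* is a vector with entries in $[0,1+\varepsilon]$ such that

- $z_0\le\varepsilon$;
- every A-equation holds with error at most $\varepsilon$;
- every variable occurring in a B-equation is within $\varepsilon$ of 0 or 1.

A *witness* is a $0$-witness. It need not satisfy the B-equations.

A system is *admissible* if it has equations of both types, has a solution with $z_0=0$, and has a 0-1 solution, but has no 0-1 solution with $z_0=0$. Fix an admissible system.

We first build a digraph $D$ containing the depot. It has a vertex, called a *junction*, for each variable and each equation. The junctions of the variables and A-equations, in any order, form *line A*. Those of the B-equations, in any order, form *line B*. An arc leads from the depot to the first junction of each line. The *successor* of a junction is the next junction on its line, or the depot if there is none.

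For each occurrence of a literal in an equation, $D$ has a *switch*, consisting of two vertices $p,p'$ and the arcs $(p,p')$ and $(p',p)$. A switch has the type of its equation. The remaining arcs form paths, called *branches*, from each junction to its successor:

- The junction of an equation has one *equation branch* for each occurrence of a literal $\lambda$ in the equation. This branch is labeled $\lambda$ and passes through the switch of that occurrence from $p'$ to $p$.
- The junction of a variable $z_j$ has two *variable branches*, labeled $z_j$ and $1-z_j$. The branch labeled $\lambda$ passes from $p$ to $p'$ through the switch of every occurrence of $1-\lambda$, in list order. If there is no such occurrence, it is a single arc.

The branches are arc-disjoint. Each switch lies on exactly two of them, which have complementary labels and traverse it in opposite directions. Gadgets shared by two routes are familiar from disjoint path reductions (Fortune et al. 1980).

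To obtain $H$, we split vertices as in the usual passage from asymmetric to symmetric instances (Jonker and Volgenant 1983). Each vertex $i\ne0$ of $D$ becomes two players $i^-,i^+$ joined by an edge. Each arc $(i,j)$ becomes the edge $i^+j^-$, where $0^\pm=0$, and we identify the arc with this edge. We also identify junctions and switches with their sets of two and four players.

Let $\mathcal L$ consist of all singletons of $N$, all pairs $\{i^-,i^+\}$ and all switches. Let $e_0$ be the first arc of the variable branch labeled $z_0$. The length $d_e$ is the number of sets in $\mathcal L$ containing exactly one end of $e$, plus 1 if $e=e_0$. All lengths lie in $\{2,\dots,6\}$.

The sets in $\mathcal L$ act as moats in the sense of Faigle et al. (1998). Sharing the cost of each moat equally gives the allocation

$$y_i=\sum_{L\in\mathcal L:\,i\in L}\frac2{|L|}\in\{3,\,7/2\},\qquad y(N)=2|\mathcal L|.$$

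For every $x$ and $S$,

$$dx-y(S)=x_{e_0}+\sum_{L\in\mathcal L}s_L,\qquad\text{where }s_L=x(\delta(L))-\frac{2|L\cap S|}{|L|}. \tag{5}$$

If $x$ covers $S$, every $s_L$ is non-negative. Hence $y(S)\le v_{\rm LP}(S)$ for all $S$. The next two lemmas describe when equality holds or nearly holds.

For a witness $z$, let $A(z)$ be the coalition consisting of the junctions of line A, all A-switches, and each B-switch whose variable branch has a label $\lambda$ with $\lambda(z)=1$.

**Lemma 3.**

*(i) If $z$ is a solution, then $v_{\rm LP}(N)\le y(N)+z_0$.*

*(ii) If $z$ is a witness, then $v_{\rm LP}(A(z))=y(A(z))$.*

*(iii) If $S$ consists of the junctions of line B and one switch from each B-equation, then $v(S)=v_{\rm LP}(S)=y(S)$.*

*If $z$ is a 0-1 vector, then (i) and (ii) also hold with $v$ in place of $v_{\rm LP}$.*

*Proof.* Let $S$ be the coalition in question. Along each line whose junctions lie in $S$, send one unit of flow from the depot back to the depot. In (i) and (ii), a branch of such a line labeled $\lambda$ carries $\lambda(z)$. In (iii), the equation branches of the chosen switches carry 1. In every case, the two branches of a switch carry a total of 1 if the switch lies in $S$, and 0 otherwise.

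Transfer the flow to $H$ by sending it from $i^-$ to $i^+$ at each vertex $i$. It is supported on $S\cup\{0\}$ and satisfies the degree constraints of (4).

Consider a nonempty $U\subseteq S$. If $U$ contains a player of a junction, the whole unit on that line passes through this player and must leave $U$ to reach the depot. Otherwise $U$ contains a player of a switch, and both branches through that player leave $U$ before they end. Their flows sum to 1. The flow is therefore feasible for (4).

Its undirected edge values $x$ satisfy $x(\delta(L))=2$ for $L\subseteq S$, and $x(\delta(L))=0$ for the other $L\in\mathcal L$, which are disjoint from $S$. By (5), its length is $y(S)+x_{e_0}$. Here $x_{e_0}=z_0$ in (i), and $x_{e_0}=0$ otherwise. In (iii), and whenever $z$ is a 0-1 vector, the flow is integral and can be shortcut to a tour. □

**Lemma 4.** *Let $0\le\eta<1/4$, and suppose $x$ covers $S\ne\emptyset$ with $dx\le y(S)+\eta$. Then $S$ is a union of junctions and switches, and it contains all or none of the junctions of each line. Call a line* active *in the first case.*

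*(i) If line A is inactive, then line B is active and $S$ contains no A-switch.*

*(ii) If only line A is active and $S$ contains every A-switch, then there is a $7\eta$-witness $z$. If also $\eta=0$, then $S=A(z)$.*

*(iii) If $S=N$ and $\eta=0$, then $x$ is not integral.*

*Proof.* The terms on the right of (5) are non-negative and sum to at most $\eta$. A set $L$ with $0<|L\cap S|<|L|$ would have $s_L\ge2-2\cdot\frac34>\eta$. Thus $S$ is a union of junctions and switches. Let $\sigma\in\{0,1\}$ indicate whether a vertex of $D$, or a switch, lies in $S$.

For a vertex $i\ne0$ of $D$, let $\operatorname{in}(i)$ and $\operatorname{out}(i)$ be the totals of $x$ on its entering and leaving arcs. Put $\eta_i=s_{\{i^-\}}+s_{\{i^+\}}+s_{\{i^-,i^+\}}$. We have

$$\operatorname{in}(i)+\operatorname{out}(i)=2\sigma_i+s_{\{i^-,i^+\}},\qquad \operatorname{in}(i)-\operatorname{out}(i)=s_{\{i^-\}}-s_{\{i^+\}}.$$

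Hence $\operatorname{in}(i)$ and $\operatorname{out}(i)$ are both within $\eta_i/2$ of $\sigma_i$.

Now consider a switch $Q$ with vertices $p,p'$. Let $a,a'$ be the values of $x$ on the arcs by which its variable branch enters and leaves it, and define $b,b'$ likewise for its equation branch. Then $a-a'=\operatorname{in}(p)-\operatorname{out}(p')$ and $b-b'=\operatorname{in}(p')-\operatorname{out}(p)$, so

$$|a-a'|,\ |b-b'|\le(\eta_p+\eta_{p'})/2. \tag{6}$$

Since $a+a'+b+b'=2\sigma_Q+s_Q$, it follows that

$$|a+b-\sigma_Q|\le(s_Q+\eta_p+\eta_{p'})/2\le\eta/2. \tag{7}$$

The branches leaving one junction pass through distinct switches. Summing (6) over these switches, and including the errors at both ends, shows that consecutive junctions $j,j'$ satisfy $|\sigma_j-\sigma_{j'}|\le\eta/2$. Thus $\sigma$ is constant on each line.

Define the *load* of a branch as the value of $x$ on its first arc. By (6), the value with which a branch enters any switch is within $\eta/2$ of its load. Together with the preceding estimates, this gives two facts:

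(F1) The loads of the branches leaving a junction $j$ sum to within $\eta/2$ of $\sigma_j$.

(F2) The loads of the two branches through a switch $Q$ sum to within $\eta$ of $\sigma_Q$.

By (F1), every branch of an inactive line has load at most $\eta/2$. By (F2), a switch with both branches on inactive lines has $\sigma_Q\le2\eta<1$, and so lies outside $S$. Since $S\ne\emptyset$, this proves (i).

Suppose line A is active, and let $z_j$ be the load of the variable branch labeled $z_j$. Then $z_0=x_{e_0}\le\eta$. By (F1), we have $0\le z_j\le1+\eta/2$, and every variable branch labeled $\lambda$ has load within $\eta/2$ of $\lambda(z)$. By (F2), an equation branch labeled $\lambda$ whose switch lies in $S$ has load within $3\eta/2$ of $\lambda(z)$. Applying (F1) again, any equation whose junction and switches lie in $S$ holds at $z$ with error at most

$$4\cdot3\eta/2+\eta/2\le7\eta.$$

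In case (ii), this applies to every A-equation. For an occurrence of $\lambda$ in a B-equation, with switch $Q$, the equation branch has load at most $\eta/2$. By (F2), $1-\lambda(z)$ is then within $2\eta$ of $\sigma_Q$. This proves both claims in (ii).

In case (iii), $z$ satisfies every equation and $z_0=0$. By admissibility, $z$ is not integral, and so neither is $x$. □

**Corollary 5.** *We have $v_{\rm LP}(N)=y(N)$ and $v(N)=y(N)+1$. An optimal tour can be constructed in polynomial time from any 0-1 solution.*

*Proof.* Lemma 3(i) gives the first equality and a tour of length at most $y(N)+1$. Lemma 4(iii) gives $v(N)>y(N)$, and both of these numbers are integers. □

We next perturb $y$. Let $K$ be the number of A-switches and $r$ the number of B-switches. Choose one representative player in each switch and one in the first junction of each line. Define $w\in\mathbb Z^N$ by

$$
w_i=\begin{cases}
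r+2&\text{if $i$ represents an A-switch},\\
1&\text{if $i$ represents a B-switch},\\
1-K(r+2)&\text{if $i$ represents line A},\\
-(r+1)&\text{if $i$ represents line B},\\
0&\text{otherwise}.
\end{cases}
$$

Then $w(N)=0$, and $w(A(z))\ge1$ for every witness $z$. For $0<\eta<1/4$, put

$$\theta=\frac{\eta}{\|w\|_1+1},\qquad y'=y+\theta w. \tag{8}$$

Note that $y'(N)=v_{\rm LP}(N)$.

**Lemma 6.**

*(i) If some solution is a convex combination of witnesses, then every LP-stable $\chi$ satisfies $\chi(N)\le v_{\rm LP}(N)$. If these witnesses are 0-1 vectors, the same holds for every stable $\chi$.*

*(ii) If there is no $7\eta$-witness, then $y'(S)\le v_{\rm LP}(S)-\theta$ for all $\emptyset\ne S\subsetneq N$.*

*Proof.* (i) Let $z$ be a random witness whose mean $\bar z$ is a solution. Form a random coalition $S_B$ as in Lemma 3(iii) by choosing one occurrence from each B-equation, where an occurrence of $\lambda$ has probability $\lambda(\bar z)$.

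The switch of that occurrence lies in $A(z)$ with probability $1-\lambda(\bar z)$. Every player outside the B-switches lies in exactly one of $A(z)$ and $S_B$. Thus each player is covered exactly once in expectation. Both coalitions are nonempty and proper, so Lemma 3 gives

$$\chi(N)=\mathbb E[\chi(A(z))+\chi(S_B)]\le\mathbb E[y(A(z))+y(S_B)]=y(N).$$

For 0-1 witnesses, Lemma 3 holds for $v$, so stability suffices for this inequality.

(ii) If $v_{\rm LP}(S)>y(S)+\eta$, then $v_{\rm LP}(S)-y'(S)\ge\eta-\theta\|w\|_1=\theta$. Otherwise Lemma 4 applies, and it suffices to show that $w(S)\le-1$.

- If line A is inactive, Lemma 4(i) gives $w(S)\le r-(r+1)=-1$.
- If only line A is active, then $S$ misses an A-switch by Lemma 4(ii). Hence $w(S)\le1-(r+2)+r=-1$.
- If both lines are active, then $N\setminus S$ is a nonempty union of switches. Hence $w(S)\le w(N)-1=-1$. □

## 4 Improving on the dual allocation

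Our systems will contain two variables $h,h'$ that occur only in the equations

$$\text{(A)}\quad h+z_0+(1-h')=1,\qquad\qquad\text{(B)}\quad h+h'=1. \tag{9}$$

A solution with $z_0=0$ must have $h=h'=1/2$, whereas a witness may have $h=h'=0$ or $h=h'=1$. Both equations also hold when $z_0=h'=1$ and $h=0$.

**Theorem 7.** *Consider traveling salesman games with symmetric costs and $v(N)>\frac n{n-1}v_{\rm LP}(N)>0$, given together with an optimal tour. It is NP-hard to distinguish the following cases.*

*(a) Every stable allocation satisfies $\chi(N)\le v_{\rm LP}(N)$.*

*(b) The equal split $\chi_i=v_{\rm LP}(N)/(n-1)$ is LP-stable, so the optimal value of (2) is $\frac n{n-1}v_{\rm LP}(N)$.*

*Proof.* We reduce from positive one-in-three satisfiability, which is NP-complete (Garey and Johnson 1979, problem LO4). Given triples of Boolean variables from $z_1,\dots,z_m$, it asks for an assignment with exactly one true variable in each triple.

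Take the equations (9), an A-equation $z_0+z_i+z_j+z_k=1$ for each triple, and a B-equation $z_j+(1-z_j)=1$ for each $j=1,\dots,m$. This system is admissible. One solution has $z_0=0$, $z_1=\dots=z_m=1/3$ and $h=h'=1/2$. Another has $z_0=h'=1$ and all other variables zero. The equations (9) exclude 0-1 solutions with $z_0=0$.

Construct the game of Section 3, and denote its player set by $N_0$. Take $\eta=1/70$ in (8). Then $T=1/\theta$ is an even integer of polynomial magnitude, and each $Ty'_i=Ty_i+w_i$ is a positive integer. Replace player $i$ by $Ty'_i$ copies, and call the new player set $N$.

By Lemma 1 and Corollary 5,

$$v_{\rm LP}(N)=n/T,\qquad v(N)=n/T+1,$$

and we know an optimal tour. Since $v_{\rm LP}(N)/(n-1)\le2/T<1$, the required inequality on $v(N)$ holds.

Suppose a satisfying assignment exists. It extends to two 0-1 witnesses, one with $h=h'=0$ and one with $h=h'=1$, and their average is a solution. Summing a stable allocation on $N$ over the copies of each player gives a stable allocation on $N_0$. Lemma 6(i) now yields (a).

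Suppose no satisfying assignment exists. Then there is no $\frac1{10}$-witness: rounding its variables $z_1,\dots,z_m$ would make the sum over each triple an integer within $5/10$ of 1. Hence Lemma 6(ii) applies.

Let $\emptyset\ne S\subsetneq N$, and let $S_0\subseteq N_0$ be the set of players represented in $S$. If $S_0\ne N_0$, then

$$v_{\rm LP}(S)\ge y'(S_0)+\theta\ge(|S|+1)/T.$$

If $S_0=N_0$, then again $v_{\rm LP}(S)=n/T\ge(|S|+1)/T$. The equal split charges $S$

$$\frac{|S|\,n}{(n-1)T}\le\frac{|S|+1}{T},$$

which proves (b). □

Since $v_{\rm LP}(N)$ is computable in polynomial time, we obtain the following.

**Corollary 8.** *Unless P = NP, no polynomial-time algorithm always returns a stable allocation and recovers more than $v_{\rm LP}(N)$ on every game in case (b), even if it is given an optimal tour. In particular, the factor $n/(n-1)$ within which the dual allocation approximates (2) is best possible.*

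## 5 Graphs of bounded cutwidth

We say that $H$ has *cutwidth at most $\kappa$* if its players are numbered so that at most $\kappa$ edges leave each set $\{1,\dots,t\}$. The numbering is part of the input. Such a graph has treewidth at most $\kappa$. For comparison with our lower bounds, we first record what standard dynamic programming gives for the game $(N,v)$.

**Proposition 9.** *Fix $\kappa$, and let costs be distances in an undirected graph of cutwidth at most $\kappa$. Then $v(N)$ and $\min_{S\subsetneq N}\{v(S)-\chi(S)\}$ can be computed in polynomial time. Moreover, one can construct in polynomial time a polyhedron with $O(n)$ inequalities that projects onto the set of stable allocations.*

*Proof.* The value $v(S)$ is the least length of a vector $x\in\{0,1,2\}^E$ in which all degrees are even, every player in $S$ has positive degree, and every edge used is connected to the depot.

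Process the players in order. The state after player $t$ records:

- the multiplicities of the edges leaving $\{1,\dots,t\}$;
- which of these edges, among those used, start in the same component of the support of $x$ restricted to $\{1,\dots,t\}$;
- whether some player has been left out of $S$.

A transition decides whether the next player belongs to $S$, and chooses the multiplicities of its edges to later players and to the depot. It is forbidden if it violates the degree conditions at that player. It is also forbidden if it leaves a component that contains a used edge but has no used edge leaving it. The weight of a transition is the length added, minus $\chi_i$ if player $i$ joins $S$.

For fixed $\kappa$, this gives an acyclic network with $O(n)$ arcs. Join the final states in which some player was left out to a sink. Source-sink paths then correspond to feasible pairs $(x,S)$ with $S\ne N$, and have weight $dx-\chi(S)$. A shortest path solves the minimization problem. Requiring instead that every player join $S$ computes $v(N)$.

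The allocation $\chi$ is stable exactly when there are node potentials that vanish at the source, are non-negative at the sink, and increase along each arc by at most its weight. These are $O(n)$ linear constraints in $\chi$ and the potentials. □

On these graphs, the best possible budget balance guarantee can therefore be found by solving a small LP. For the relaxation, a cut with few edges can still carry a fractional value with many bits. We exploit this by building numbers through halving and addition, as in reductions between LP relaxations (e.g., Průša and Werner 2019).

Consider the subset sum equation

$$\sum_{i=1}^q a_ib_i=a_0,\qquad b\in\{0,1\}^q, \tag{10}$$

with positive integer data and $a_0\le\sum_{i\ge1}a_i$. Deciding whether it has a solution is NP-complete (Garey and Johnson 1979). Let $M$ be the least integer with $2^M>\sum_{i\ge1}a_i$, and put

$$\varepsilon=\frac{2^{-M}}{5(q+1)M}.$$

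**Lemma 10.** *There is an absolute constant $\kappa_0$ for which the following holds. From (10), one can construct in polynomial time an admissible system with $O(qM)$ equations and a known 0-1 solution. It includes the B-equations $b_i+(1-b_i)=1$ for $i=1,\dots,q$, and has these properties.*

*(i) Every solution of (10) extends to two witnesses whose average is a solution of the system.*

*(ii) In every $\varepsilon$-witness, rounding $b_1,\dots,b_q$ gives a solution of (10).*

*(iii) The lines and players can be ordered, in polynomial time, so that $H$ has cutwidth at most $\kappa_0$.*

*Proof.* Begin the list with (9). All further equations have type A, except for the B-equations in the statement. Append $b_0+z_0=1$, and introduce a variable $t_0$ as the initial *running total*.

Process $i=1,\dots,q$, and then $i=0$. If $i\ge1$, first append the B-equation for $b_i$. Write $g_{i,0}$ for $b_i$. For $k=1,\dots,M$, do the following.

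1. Introduce $g_{i,k}$ and append $g_{i,k}+g_{i,k}+(1-g_{i,k-1})=1$.
2. If the $k$th binary digit of $a_i/2^M$ is 1, replace the running total $t$ by a new variable $t'$. Append $t+g_{i,k}+(1-t')=1$ if $i\ge1$, and $t'+g_{i,k}+(1-t)=1$ if $i=0$.

Finally, append $t+(1-t_0)=1$, where $t$ is the last running total.

These equations say that $g_{i,k}=2^{-k}b_i$, and that the running total returns to $t_0$ after gaining $2^{-M}\sum_{i\ge1}a_ib_i$ and losing $2^{-M}a_0b_0$.

Take any $b\in[0,1]^q$ with $\sum_{i\ge1}a_ib_i=a_0$, and set $z_0=t_0=0$ and $b_0=1$. Then all the $g_{i,k}$ and all running totals lie in $[0,1]$. For binary $b$, the choices $h=h'=0$ and $h=h'=1$ prove (i). The choice $b_i=a_0/\sum_{j\ge1}a_j$ with $h=h'=1/2$ gives a solution with $z_0=0$. Setting $z_0=h'=1$ and all other variables to zero gives a 0-1 solution. In view of (9), the system is admissible.

For (ii), let $\hat b_1,\dots,\hat b_q$ be the rounded values and let $\hat b_0=1$. Then $|b_i-\hat b_i|\le2\varepsilon$ for all $i\ge0$. By induction on $k$, we have $|g_{i,k}-2^{-k}b_i|\le\varepsilon$, and so $|g_{i,k}-2^{-k}\hat b_i|\le2\varepsilon$ for $k\ge1$. Each of the at most $(q+1)M$ updates of the running total thus has error at most $3\varepsilon$. Including the last equation,

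$$2^{-M}\Big|\sum_{i\ge1}a_i\hat b_i-a_0\Big|\le\big(3(q+1)M+1\big)\varepsilon<2^{-M}.$$

The difference inside the absolute value is an integer, so it is zero.

For (iii), assign *time* $\tau$ to the junction and switches of the $\tau$th equation, and to the junctions of the variables that first occur in it. Order both lines and number the players by time. At most 26 players share a time, and each has degree at most 5. It therefore suffices to bound the number of edges leaving the set of players with time at most $\tau$.

Apart from the two arcs out of the depot, every such edge lies on a branch starting at time at most $\tau$. Times do not decrease along a branch except possibly on its last arc, so each branch contributes at most two edges. A branch contributes only if its junction is the last on its line with time at most $\tau$, or belongs to a variable occurring both among and after the first $\tau$ equations.

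There are at most seven such variables: $z_0$, $h$, $h'$, $b_0$, $t_0$, the current running total and the current $g_{i,k}$. Each junction has at most four branches, which proves (iii). □

**Theorem 11.** *Consider games whose costs are distances in an undirected graph of cutwidth at most $\kappa_0$ with edge lengths in $\{2,\dots,6\}$.*

*(a) Deciding whether a given rational allocation $\chi$ is LP-stable is coNP-complete, even when $\chi(N)=v_{\rm LP}(N)$. In particular, the prize-collecting fractional TSP (3) is NP-hard.*

*(b) Deciding whether the optimal value of (2) equals $v_{\rm LP}(N)$ is NP-hard.*

*Proof.* A violated coalition can be verified in polynomial time, so the problem in (a) is in coNP. For hardness, construct the game of the system in Lemma 10, and take $\eta=\varepsilon/7$ in (8). The allocation $y'$ has polynomial encoding length.

Suppose (10) has a solution. By Lemma 10(i), there is a witness $z$, and Lemma 3 gives

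$$y'(A(z))\ge v_{\rm LP}(A(z))+\theta.$$

So $y'$ is not LP-stable. Moreover, Lemma 6(i) bounds the optimal value of (2) by $v_{\rm LP}(N)$, and $y$ attains this value.

Suppose (10) has no solution. By Lemma 10(ii), there is no $7\eta$-witness. By Lemma 6(ii), $y'$ is LP-stable, and it remains so after adding $\theta/n$ to every share. The new total is $v_{\rm LP}(N)+\theta<v(N)$, so the optimal value of (2) exceeds $v_{\rm LP}(N)$. □

The contrast with Proposition 9 also holds without any complexity assumption. We use two known facts.

First, suppose a polyhedron $P$ is the projection of a polyhedron with $R$ inequalities. Then any matrix of slacks of valid inequalities for $P$, evaluated at points of $P$, has non-negative rank at most $R+1$ (Yannakakis 1991). Indeed, by Farkas' lemma each slack is a non-negative combination of the $R$ slacks and the constant 1.

Second, the matrix with entries $(1-|I\cap J|)^2$, for $I,J\subseteq\{1,\dots,m\}$, has non-negative rank $2^{\Omega(m)}$ (Fiorini et al. 2015). We transfer this matrix to a subset sum equation as Pokutta and Van Vyve (2013) did for knapsack polytopes.

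**Theorem 12.** *The class of games in Theorem 11 contains an infinite family for which every polyhedron projecting onto the set of LP-stable allocations has $2^{\Omega(n^{1/4})}$ inequalities.*

*Proof.* For $m\ge2$, consider the equations

$$\xi_i+\xi_j+2\pi_{ij}+\rho_{ij}=3\qquad\text{for }1\le i<j\le m$$

in binary variables. Every $\xi\in\{0,1\}^m$ extends uniquely to a solution, and in that solution $\pi_{ij}=1-\xi_i\xi_j$.

Multiply the equations by consecutive powers of 4 and add them. The two sides of each equation differ by at most 3 at any binary point, so the sum has the same binary solutions. It is an instance of (10) with $b=(\xi,\pi,\rho)$ and $q,M=O(m^2)$. The game given by Lemma 10 has $n=O(m^4)$ players.

By Lemma 10(ii), every witness solves this instance. For $I\subseteq\{1,\dots,m\}$, every witness therefore satisfies

$$\Big(1-\sum_{i\in I}\xi_i\Big)^2=1-\sum_{i\in I}\xi_i+2\sum_{i,j\in I,\ i<j}(1-\pi_{ij}). \tag{11}$$

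The right side is affine in $b$. The coalition $A(z)$ always contains the junctions of line A, and it contains the B-switch of the occurrence of $1-b_i$ exactly when $b_i=1$. Hence there is a vector $\varphi^I\in\mathbb R^N$ such that $\varphi^I(A(z))$ equals (11) for every witness $z$.

Define $u\in\mathbb R^N$ to be 1 on the representative of each A-switch, $-K$ on that of line A, $-1$ on that of line B, and 0 elsewhere. Call a nonempty coalition $S$ *tight* if $v_{\rm LP}(S)=y(S)$. By Lemma 4 with $\eta=0$, a tight $S$ either has the form $A(z)$, in which case $u(S)=0$, or satisfies $u(S)\le-1$.

Let $C=\max_I\|\varphi^I\|_1$, and for $\gamma>0$ put

$$\chi^I=y+\gamma\,(Cu-\varphi^I).$$

The slack of $\chi^I$ at a tight coalition $S$ is $\gamma(\varphi^I(S)-Cu(S))$, which is non-negative in both cases. At each of the finitely many other nonempty coalitions, $y$ has positive slack. Thus every $\chi^I$ is LP-stable when $\gamma$ is small enough.

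For $J\subseteq\{1,\dots,m\}$, Lemma 10(i) gives a witness $z^J$ in which $\xi$ is the indicator vector of $J$. Then

$$v_{\rm LP}(A(z^J))-\chi^I(A(z^J))=\gamma\,(1-|I\cap J|)^2.$$

The two facts above give $R+1\ge2^{\Omega(m)}=2^{\Omega(n^{1/4})}$. □

## 6 Extension to network design games

Toriello and Uhan (2013, Section 4) also derived allocations from the LP relaxations of two classes of network design games. For the strongly $k$-connected Eulerian graph game, scaling shows that the relaxation has value $k\,v_{\rm LP}(S)$. For the undirected survivable network design game in which every player has connectivity type $k$, it has value $\frac k2v_{\rm LP}(S)$. This follows from the parsimonious property of Goemans and Bertsimas (1993): under the triangle inequality, fixing all degrees at $k$ does not change the value of the relaxation.

In both cases, the allocations stable for the relaxation form a scaled copy of the LP-stable allocations.

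**Corollary 13.** *Fix $k\ge1$. Lemma 2, Theorem 11(a) and Theorem 12 remain true when $v_{\rm LP}$ is replaced by the LP relaxation of the strongly $k$-connected Eulerian graph game, or by that of the survivable network design game with all connectivity types equal to $k$.*

## 7 Discussion

Optimizing over LP-stable allocations cannot improve the worst-case guarantee of the dual allocation over games of all sizes. On an individual game it gains at most a factor of $n/(n-1)$, and by Theorem 7 it is NP-hard to secure any part of that gain. A method that beats the Held-Karp integrality gap in the worst case must therefore charge some proper coalitions more than their Held-Karp bounds. Our results do not rule out such a method.

They also leave open the last question of Toriello and Uhan, whether asymmetric games can force a budget balance guarantee of 2 on all stable allocations. The lower bound approaching 2 in Section 2 applies only to LP-stable allocations.

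Two further questions concern bounded width. The gaps in the proof of Theorem 11 are exponentially small, so that theorem does not exclude an approximation scheme for (2) on graphs of bounded cutwidth. We have also made no attempt to minimize $\kappa_0$. It would be interesting to know the smallest treewidth at which the prize-collecting fractional TSP becomes NP-hard.
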